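# Self-piloted local case-control sampling: Cycles, consistency and a threshold at three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local case-control sampling fits a logistic regression to the observations that surprise a pilot estimate. Under misspecification, its guarantees assume that the pilot is already consistent for the population risk minimizer $\theta^*$. We ask what happens when no such pilot is supplied and each fit selects the data for the next. If old subsamples are discarded, $\theta^*$ is always locally attracting, but there can be attracting cycles of every period $q\ge3$, and no fixed damping rules out cycling. If old subsamples are kept, each with its own offset, the fit converges to $\theta^*$ almost surely from any starting value. This needs only integrable features and nonseparable classes.

The rate of convergence has a phase transition. Let $H$ be the Hessian of the population risk at $\theta^*$, let $J$ be the covariance of the score, and let $\kappa$ be the largest eigenvalue of $H^{-1}J$. For $\kappa<3$, the estimate is asymptotically normal with covariance $4(3H-J)^{-1}/n$. For a correct model this is twice the full-sample covariance, now obtained with no pilot. For $\kappa=3$ a logarithm is lost. For $\kappa>3$ the error is almost surely of exact order $n^{-2/(1+\kappa)}$, even if the procedure is started at $\theta^*$.

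## 1. Introduction

A classifier that is trained on a stream of imbalanced data is usually refitted many times, and it may be practical to store only a small part of the stream. The local case-control method of Fithian and Hastie (2014) suits this situation. Given a pilot model $\tilde p$, it keeps $(x,y)$ with probability $|y-\tilde p(x)|$, and then runs an unweighted logistic regression in which an offset corrects for the selection.

When the model is misspecified, the limit of this estimate depends on the pilot. Fithian and Hastie prove that it is consistent if the pilot is. They also suggest that a model refitted daily can take the previous day's fit as its pilot. But that fit was itself a local case-control estimate, so the assumption on the pilot becomes circular. This raises two questions:

1. Can the method find the right coefficients without being given a consistent pilot?
2. If so, how much accuracy is lost because its own errors are fed back into the sampling?

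### 1.1. Discarding or accumulating

The answers depend on what is done with earlier subsamples. If each day's fit uses only that day's subsample, small errors in the pilot die out, however wrong the model is. Large errors can persist forever (Section 2).

If each fit uses every point accepted so far, the method is consistent from any start (Theorem 6). Small errors now die out more slowly, because every past pilot remains in the fit as an offset. They are forgotten quickly enough for $\sqrt n$-consistency exactly when the variance of the score is, in every direction, less than three times what the model predicts (Theorem 7). A two-class Gaussian population can violate this condition.

### 1.2. Notation and problem setting

The pairs $(X_t,Y_t)\in\mathbb R^p\times\{0,1\}$ are i.i.d., and any intercept is included in $X$. Write

$$W=(2Y-1)X,\qquad \sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u)=\log(1+e^{-u}),\qquad \psi(u)=\ell''(u)=\sigma(u)\sigma(-u).$$

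We assume throughout that $\mathbb E\|X\|<\infty$ and that the classes are *nonseparable*, meaning that $\mathbb P(v^\top W<0)>0$ for every $v\neq0$. These are the conditions on the population in the consistency theorem of Fithian and Hastie. They make the risk $R(\theta)=\mathbb E\,\ell(\theta^\top W)$ continuously differentiable, strictly convex and coercive. Its minimizer is $\theta^*$. We do not assume that the logistic model is correct.

A pilot $\lambda$ accepts an observation with probability $\sigma(-\lambda^\top W)$, and an accepted observation has loss $\ell((\theta-\lambda)^\top W)$. The expected score is therefore

$$G(\theta,\lambda)=\mathbb E\big[\sigma(-\lambda^\top W)\,\sigma((\lambda-\theta)^\top W)\,W\big].\tag{1}$$

Its unique root $\bar\theta(\lambda)$ is the large-sample limit of the local case-control estimate with pilot $\lambda$. The identity behind Proposition 2 of Fithian and Hastie holds at every pilot:

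$$G(\lambda,\lambda)=-\tfrac12\nabla R(\lambda).\tag{2}$$

When $\mathbb E\|X\|^2<\infty$, put $p^*=\sigma(\theta^{*\top}X)$ and

$$H=\mathbb E[p^*(1-p^*)XX^\top],\qquad J=\mathbb E[(Y-p^*)^2XX^\top].$$

Both matrices are positive definite. Choose $v_1,\dots,v_p$ with $Jv_i=\kappa_iHv_i$ and $v_i^\top Hv_j=\mathbf 1_{i=j}$, and let $\kappa=\max_i\kappa_i$. For a correct model $J=H$, which is the identity tested by White (1982). Since $Y$ is binary, $|Y-p^*|=p^*(1-p^*)+(Y-p^*)^2$. Hence

$$K:=\mathbb E[\sigma(-\theta^{*\top}W)WW^\top]=H+J.\tag{3}$$

### 1.3. Related work

Wang (2019) and Han et al. (2020) extend the unweighted fit to other sampling rules. Their results under misspecification also assume a consistent pilot. Shen, Chen and Yu (2021) remove that assumption by changing the estimator to one with inverse-probability weights, which can be unbounded. Wang and Xi (2026) pool a pilot sample with a second sample, again with such weights. All of these are two-stage procedures. I know of no earlier analysis of the unweighted estimate when it supplies its own pilots indefinitely.

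The closest argument is that of Mussmann and Liang (2018). They show that refitting on the points accumulated by uncertainty sampling is a preconditioned stochastic gradient method, and we use the same idea. Their convergence theorem takes a ridge penalty of order at least $n^{2/3}$ and assumes that the iterates stay bounded. Here the penalty is any fixed positive number, and ruling out escape to infinity is the main step. Goodfellow (2014) gives an analogue of (2) for noise-contrastive estimation. FilterBoost [Bradley and Schapire (2007)] uses the same acceptance rule iteratively, with a different update.

Discarding old subsamples is a form of repeated risk minimization [Perdomo et al. (2020)], and Khorsandi et al. (2025) study versions that reuse old data. Their convergence theorems require the data distribution to depend weakly enough on the model. We impose no such condition. Discarding and accumulating have also been compared for training on synthetic data; see Dey and Donoho (2024).

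The three regimes of Theorem 7 have the form familiar from urn models [Freedman (1965), Janson (2004)] and stochastic approximation [Zhang (2016)]. Our estimate is defined implicitly by its whole past, so we prove the theorem directly.

## 2. Discarding old subsamples

Suppose that each day brings $m$ new observations, which are subsampled with the previous estimate as pilot and then fitted alone. As $m\to\infty$, the estimates on any fixed number of days follow the iterates of the map $\bar\theta$.

### 2.1. Stability near the target

**Proposition 1.** *Assume $\mathbb E\|X\|^2<\infty$. Then $\theta^*$ is the only fixed point of $\bar\theta$, and the Jacobian there is*

$$A=(J+H)^{-1}(J-H).$$

*Its eigenvalues $a_i=(\kappa_i-1)/(\kappa_i+1)$ lie in $(-1,1)$, so $\theta^*$ is attracting.*

*Proof.* The first claim follows from (2). With $u=\lambda^\top W$ and $v=(\theta-\lambda)^\top W$, define

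$$M=\mathbb E[\sigma(-u)\psi(v)WW^\top],\qquad N=\mathbb E[\psi(u)\sigma(-v)WW^\top].$$

Differentiating (1) gives $\partial_\theta G=-M$ and $\partial_\lambda G=M-N$. By the implicit function theorem,

$$D\bar\theta(\lambda)=I-M^{-1}N,\tag{4}$$

with $M$ and $N$ evaluated at $\theta=\bar\theta(\lambda)$. At $\theta=\lambda=\theta^*$ we have $M=K/4$ and $N=H/2$, and (3) gives the formula. ∎

In this notation, Corollary 7(c) of Fithian and Hastie says that an independent pilot with limit law $\sqrt m(\lambda-\theta^*)\Rightarrow N(0,V)$ gives an estimate with limit law $N(0,AVA^\top+4K^{-1})$. Iterating in the basis $(v_i)$ shows that the covariance tends to $H^{-1}+J^{-1}$. Thus sampling errors do not build up from day to day.

### 2.2. Cycles under misspecification

By (2) and convexity, $\bar\theta(\lambda)-\lambda$ is a descent direction for $R$ whenever $\lambda\ne\theta^*$. One might therefore expect global convergence, at least for the damped map

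$$T_\gamma(\lambda)=\lambda+\gamma\{\bar\theta(\lambda)-\lambda\},\qquad 0<\gamma\le1.$$

The simplest kind of failure is indeed impossible, but longer cycles do occur.

**Theorem 2.**

(a) *For no population and no $\gamma\in(0,1]$ does $T_\gamma$ have a cycle of least period two.*

(b) *Let $q\ge4$ and $\gamma\in(0,1]$, or let $q=3$ and $\gamma=1$. There is a nonseparable population with finite support, an intercept and $q-1$ covariates for which $T_\gamma$ has an attracting cycle of least period $q$.*

The proof is in Appendix A. The population for period three has twelve support points. Because the cycles are attracting, a whole open set of initial pilots fails to converge to $\theta^*$.

## 3. Accumulating subsamples

Fix a batch size $m\ge1$, a ridge constant $\rho>0$ and any starting value $\hat\theta_0$. From now on, $n$ and $n'$ denote multiples of $m$. For $n=0,m,2m,\dots$, proceed as follows.

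1. For $n<t\le n+m$, set $\lambda_t=\hat\theta_n$ and draw $z_t\sim\operatorname{Bernoulli}(\sigma(-\lambda_t^\top W_t))$.
2. If $z_t=1$, store $(X_t,Y_t)$ together with the offset $-\lambda_t^\top X_t$.
3. Let $\hat\theta_{n+m}$ minimize $L_{n+m}$, where

$$L_n(\theta)=\frac\rho2\|\theta\|^2+\sum_{t\le n}z_t\,\ell\big((\theta-\lambda_t)^\top W_t\big).\tag{5}$$

Step 3 is an unweighted logistic regression with offsets. The ridge term makes the fit exist while the stored sample is still separable. It does not grow with $n$.

A newly accepted point has gradient $-W_t/2$ at the current estimate. By (2), each new batch therefore pushes the fit, on average, down the gradient of the original risk $R$. The older points supply curvature, which shortens the steps.

The difficulty is that an old point supplies curvature only while the current prediction for it stays close to that of its pilot. An estimate that keeps moving could lose curvature as fast as it gains it. We must show that this does not happen.

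## 4. Asymptotics of the self-piloted estimate

### 4.1. Preliminaries

We take $z_t=\mathbf 1\{\lambda_t^\top W_t<\xi_t\}$, where the $\xi_t$ are i.i.d. standard logistic variables independent of the data. Let $\mathcal F_t$ be generated by $(W_s,\xi_s)_{s\le t}$. The pilot $\lambda_t$ is $\mathcal F_{t-1}$-measurable, so for each $\theta$,

$$g_t(\theta)=z_t\,\sigma((\lambda_t-\theta)^\top W_t)W_t-G(\theta,\lambda_t)$$

is a martingale difference. With $\Psi_n(\theta)=\sum_{t\le n}G(\theta,\lambda_t)$, we have

$$\nabla L_n(\theta)=\rho\theta-\Psi_n(\theta)-\sum_{t\le n}g_t(\theta).\tag{6}$$

Since $w^+\le u^++(w-u)^+$ and $x^+\sigma(-x)\le1$, we also have

$$\sigma(u-w)\,w^+\le u^++1\qquad\text{for all real }u,w.\tag{7}$$

**Lemma 3.**

(a) *If $Z_t$ is adapted and $|Z_t|\le f(W_t)$ with $\mathbb Ef(W)<\infty$, then $\sum_{t\le n}\{Z_t-\mathbb E(Z_t\mid\mathcal F_{t-1})\}=o(n)$ almost surely.*

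(b) *Almost surely, $\sum_{t\le n}g_t=o(n)$ uniformly on compact sets. If $\mathbb E\|X\|^2<\infty$, the same holds for $\sum_{t\le n}\nabla g_t$.*

*Proof.* For (a), split $Z_t$ according to whether $f(W_t)\le B$. The bounded part obeys the martingale strong law. The average of the other part has upper limit at most $2\mathbb E[f(W);f(W)>B]$ in absolute value. Let $B\to\infty$.

For (b), apply (a) on a finite net. Moving $\theta$ by $\delta$ changes the first term of $g_t$ by at most $\|W_t\|\min(1,\delta\|W_t\|)$, whatever the pilot. It changes the second term by at most the mean of this bound, which tends to zero with $\delta$. For $\nabla g_t$, replace the leading $\|W_t\|$ by $\|W_t\|^2$. ∎

### 4.2. Consistency

The argument is pathwise. Call a sequence $n_j\to\infty$ *anchored* if there are $B<\infty$ and $c>0$ such that, for all large $j$, at least $cn_j$ of the pilots $\lambda_1,\dots,\lambda_{n_j}$ have norm at most $B$.

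**Proposition 4.** *Almost surely, there is an anchored sequence.*

The proof is in Appendix B, and its idea is as follows. Each accepted point raises $\min L_n$ by a definite amount. But a very large pilot mostly accepts points that it misclassifies badly, and shrinking $\theta$ toward zero fits all such points with almost no loss. If the pilots escaped to infinity, these two facts would conflict. More care is needed when proper subspaces have positive probability, as they do for discrete features.

Once anchored, the estimate moves downhill. We show this by the differential equation method of Ljung (1977). Let $[s]$ denote $s$ rounded down to a multiple of $m$.

**Proposition 5.** *Almost surely, every anchored sequence has a subsequence along which $s\mapsto\hat\theta_{[sn_j]}$ converges uniformly on $[1,4]$ to a Lipschitz path $\vartheta$. The function $R(\vartheta(s))$ is nonincreasing, and $R(\vartheta(2))<R(\vartheta(1))$ unless $\vartheta(1)=\theta^*$.*

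*Proof.* Throughout, $n_j\le n\le n'\le4n_j$. With $u=\lambda^\top W$ and $w=\theta^\top W$, inequality (7) gives

$$-\theta^\top G(\theta,\lambda)=\mathbb E[\sigma(-u)\sigma(u-w)(w^--w^+)]\ge\mathbb E[\psi(u)w^-]-2.$$

For $\|\lambda\|\le B$, nonseparability bounds the last expectation below by $c_B\|\theta\|$, with $c_B>0$. Hence $-\theta^\top\Psi_n(\theta)\ge(c\,c_B\|\theta\|-8)n_j$. By (6) and Lemma 3, $\theta^\top\nabla L_n(\theta)>0$ on a fixed large sphere for all large $j$. Convexity puts $\hat\theta_n$ inside that sphere. Using (6) again, $\Psi_n(\hat\theta_n)=o(n_j)$ uniformly in $n$.

Each $-G(\cdot,\lambda)$ is the gradient of a convex function. On the ball just found, this function is strongly convex, uniformly over $\|\lambda\|\le B$. So there is $c_0>0$ such that $h=\hat\theta_{n'}-\hat\theta_n$ satisfies

$$c_0n_j\|h\|^2\le h^\top\{\Psi_n(\hat\theta_n)-\Psi_n(\hat\theta_{n'})\}=h^\top\Big\{\sum_{n<t\le n'}G(\hat\theta_{n'},\lambda_t)+o(n_j)\Big\}.\tag{8}$$

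Since $\|G\|\le\mathbb E\|X\|$, this gives $c_0\|h\|\le\mathbb E\|X\|\,(n'-n)/n_j+o(1)$. The Arzelà–Ascoli theorem yields a Lipschitz limit $\vartheta$ along a subsequence. In the limit, (8) says that for $s<s'$,

$$c_0\|\vartheta(s')-\vartheta(s)\|^2\le\{\vartheta(s')-\vartheta(s)\}^\top\int_s^{s'}G(\vartheta(s'),\vartheta(r))\,dr.$$

Divide by $(s'-s)^2$, let $s'\downarrow s$ and use (2). For almost every $s$,

$$\frac d{ds}R(\vartheta(s))\le-2c_0\|\dot\vartheta(s)\|^2.$$

If $R(\vartheta(2))=R(\vartheta(1))$, then $\vartheta$ is constant on $[1,2]$. The functions $G(\cdot,\lambda)$ are equicontinuous, so in that case

$$0=\lim_j\frac{\Psi_{2n_j}(\hat\theta_{2n_j})-\Psi_{n_j}(\hat\theta_{n_j})}{n_j}=G(\vartheta(1),\vartheta(1)).$$

By (2), $\vartheta(1)=\theta^*$. ∎

**Theorem 6.** *Assume $\mathbb E\|X\|<\infty$ and nonseparability. For every $m\ge1$, $\rho>0$ and $\hat\theta_0$, we have $\hat\theta_n\to\theta^*$ almost surely.*

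*Proof.* Let $r(n)=\max_{n\le n'\le2n}R(\hat\theta_{n'})-R(\theta^*)$. Propositions 4 and 5 show that $\liminf r(n)<\infty$.

Suppose that $n_j\to\infty$ and $r(n_j)\to r_0<\infty$. Since $R$ is coercive, the sequence $2n_j$ is anchored. Applying Proposition 5 to its subsequences gives

$$\limsup_jr(2n_j)\le r_0,\qquad\limsup_jr(4n_j)\le r_0,\tag{9}$$

and the second inequality is strict if $r_0>0$. Taking $r_0=\liminf r(n)$ shows that this lower limit is zero.

Fix $\varepsilon>0$. For all large $n$, the inequality $r(n)\le\varepsilon$ implies both $r(2n)\le2\varepsilon$ and $r(4n)\le\varepsilon$, since an infinite sequence of exceptions would contradict (9). Start from a large $n$ with $r(n)\le\varepsilon$ and apply this to $n,4n,16n,\dots$. We obtain $\limsup R(\hat\theta_n)\le R(\theta^*)+2\varepsilon$. ∎

By Lemma 3(a), the fraction of observations stored tends to $\mathbb E|Y-p^*|$, as it would with a perfect pilot.

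### 4.3. Asymptotic distribution

**Theorem 7.** *Fix any $m\ge1$, $\rho>0$ and $\hat\theta_0$. In (a), assume $\mathbb E\|X\|^2<\infty$. In (b) and (c), assume that $\|X\|$ has finite moments of all orders.*

(a) *If $\kappa<3$, then*
$$\sqrt n\,(\hat\theta_n-\theta^*)\Rightarrow N\big(0,\;4(3H-J)^{-1}\big).$$

(b) *If $\kappa=3$, then*
$$\sqrt{n/\log n}\,(\hat\theta_n-\theta^*)\Rightarrow N\Big(0,\sum_{i:\kappa_i=3}v_iv_i^\top\Big).$$

(c) *If $\kappa>3$, then almost surely*
$$n^{2/(1+\kappa)}(\hat\theta_n-\theta^*)\to\zeta,$$
*where $\zeta$ is a random vector in the span of $\{v_i:\kappa_i=\kappa\}$ and $\mathbb P(\zeta=0)=0$.*

The proof is in Appendix C. Setting $J=H$ in (a) gives the following.

**Corollary 8.** *If the logistic model is correct and $\mathbb E\|X\|^2<\infty$, the asymptotic covariance of $\hat\theta_n$ is twice that of the maximum likelihood estimate from all $n$ observations.*

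To see where the number three comes from, note that to first order the pooled fit averages the daily fits. By Proposition 1, each daily fit inherits $A$ times the error of its pilot. Thus

$$\hat\theta_n-\theta^*\approx A\cdot\frac1n\sum_{t\le n}(\lambda_t-\theta^*)+\text{noise of order }n^{-1/2}.$$

In direction $v_i$, this equation lets an early error decay like $n^{a_i-1}$. That is slower than the noise when $a_i>1/2$, or equivalently $\kappa_i>3$.

**Example (Gaussian classes with unequal variances).** Let $\mathbb P(Y=1)=\pi$. Let the covariates be $N(0,I)$ for controls and $N(0,\operatorname{diag}(\tau_i))$ for cases, and include an intercept. The best linear fit has zero slopes and $p^*=\pi$. The intercept has eigenvalue $1$, and the slopes have

$$\kappa_i=\frac{(1-\pi)\tau_i+\pi}{\pi\tau_i+1-\pi}.$$

For a rare class, the threshold is crossed once a covariate has about three times as much variance among cases as among controls.

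Take $\pi=0.01$ and $(\tau_1,\tau_2)=(0.3,5)$. This is Example 2 of Fithian and Hastie with the two class means made equal. Then $\kappa\approx4.77$, and the error has exact order $n^{-26/75}\approx n^{-0.35}$. As $\tau_2\to\infty$ the exponent tends to $2\pi$, so the polynomial rate can be arbitrarily slow within this family.

### 4.4. Standard errors and a final reweighting

The Hessian of $L_n/n$ at $\hat\theta_n$ tends to $K/4$. Regression software will therefore report a covariance close to $4(H+J)^{-1}/n$. For $\kappa<3$, the true asymptotic variance in direction $v_i$ is $(1+\kappa_i)/(3-\kappa_i)$ times the reported one.

The stored points suffice to correct this and to estimate $\kappa$. By Lemma 3(a) and Theorem 6, if $\mathbb E\|X\|^2<\infty$, then almost surely

$$\frac1n\sum_{t\le n}z_t\sigma(\lambda_t^\top W_t)X_tX_t^\top\to H,\qquad\frac1n\sum_{t\le n}z_t\sigma(-\lambda_t^\top W_t)X_tX_t^\top\to J.$$

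When $\kappa$ is large, one can finish by applying the weighted estimator of Shen, Chen and Yu (2021) to the stored points. For bounded features, it attains the variance that they obtain with a consistent pilot.

**Proposition 9.** *Suppose that $X$ is bounded, and let $\check\theta_n$ minimize*
$$\frac\rho2\|\theta\|^2+\sum_{t\le n}\frac{z_t\,\ell(\theta^\top W_t)}{\sigma(-\lambda_t^\top W_t)}.$$
*Then, for every value of $\kappa$,*
$$\sqrt n(\check\theta_n-\theta^*)\Rightarrow N\big(0,H^{-1}(H+J)H^{-1}\big).$$

*Proof.* The $t$th weight is at most $1+e^{C\|\lambda_t\|}$. This bound is predictable, and by Theorem 6 it stays bounded along almost every path. The gradients of the summands at $\theta^*$ are martingale differences whose conditional covariances tend to $K$. By the martingale central limit theorem, their normalized sum $Z_n$ tends to $N(0,K)$.

The average Hessian at $\theta^*$ tends to $H$ by the martingale strong law, and the third derivatives of the objective are $O(n)$. Moving from $\theta^*$ to $\theta^*+h/\sqrt n$ therefore changes the objective by $h^\top Z_n+h^\top Hh/2+o_p(1)$, uniformly for bounded $h$. Convexity gives $\sqrt n(\check\theta_n-\theta^*)=-H^{-1}Z_n+o_p(1)$. ∎

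## 5. Discussion

Local case-control sampling does not need a consistent pilot, provided that the accepted points are kept with their original offsets. For a correct model, the missing pilot costs nothing to first order. For an incorrect model, the asymptotic cost is determined by $H$ and $J$, both of which can be estimated from the subsample.

The two ways of reusing the estimate fail differently. Discarding forgets small errors geometrically but can cycle. Accumulating always converges but can lose the $\sqrt n$ rate.

Our results on accumulation are asymptotic and keep $m$ and $p$ fixed. They do not bound the time needed to recover from a very poor start. They also do not cover growing batches, which would reduce the number of refits, because Appendix B uses a bound on the size of a single update.

## Appendix A: Proof of Theorem 2 (cycles)

**Part (a).** Suppose that $T_\gamma$ exchanges $\lambda$ and $\lambda+\gamma\delta$, with $\delta\ne0$. Put $u=\lambda^\top W$ and $v=\delta^\top W$. The two score equations give

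$$\mathbb E[v\,\sigma(-u)\sigma(-v)]=0=\mathbb E[v\,\sigma(-u-\gamma v)\sigma(v)].$$

The logarithm of the ratio of the second weight to the first is $v+\log\sigma(-u-\gamma v)-\log\sigma(-u)$. This has the sign of $v$, because the derivative of $\log\sigma$ lies in $(0,1)$. Subtracting the two equations forces $v=0$ almost surely, which contradicts nonseparability.

**Part (b): the construction.** Index the coordinates of $\mathbb R^q$ modulo $q$, with unit vectors $\mathbf e_j$. Let $(Sw)_j=w_{j+1}$ and $\tau=1/\gamma$. We make the law of $W$ invariant under $S$, so that $T_\gamma$ commutes with $S$. We then arrange that $T_\gamma(B\mathbf e_0)=B\mathbf e_1$ for a large $B$.

At $\lambda=B\mathbf e_0$ and $\theta=\lambda+B\tau(\mathbf e_1-\mathbf e_0)$, a point $w$ enters (1) with weight

$$\phi_B(w)=\sigma(-Bw_0)\,\sigma(-B\tau(w_1-w_0))\le e^{-Bc(w)},\qquad c(w)=w_0^++\tau(w_1-w_0)^+.$$

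The ratio of the two sides tends to one if $w_0\neq0$ and $w_1\ne w_0$. These conditions hold for all the points used below.

For an orbit $O$ of $S$, let $c(O)=\min_{w\in O}c(w)$. Call the minimizers *active*, and let $f(O)$ be their sum. Suppose that we have finitely many orbits and weights $\alpha_O>0$ such that

$$\sum_O\alpha_Of(O)=0\quad\text{and the }f(O)\text{ span }\mathbb R^q.\tag{10}$$

The vectors $f_B(O)=e^{Bc(O)}\sum_{w\in O}\phi_B(w)w$ tend to $f(O)$. By the spanning condition, for large $B$ there are positive weights $\alpha_O(B)\to\alpha_O$ with $\sum_O\alpha_O(B)f_B(O)=0$.

Give each point of $O$ probability proportional to $\alpha_O(B)e^{Bc(O)}$. Then $G(\theta,\lambda)=0$. The support spans $\mathbb R^q$ and has a vanishing combination with strictly positive coefficients, so the law is nonseparable. Thus $B\mathbf e_0,\dots,B\mathbf e_{q-1}$ is a cycle.

Since $T_\gamma^q=(ST_\gamma)^q$, the cycle is attracting if the Jacobian of $ST_\gamma$ at its fixed point $B\mathbf e_0$ has spectral radius below one. By (4), this Jacobian is $S(I-\gamma M^{-1}N)$. After a common normalization, $M$ and $N$ tend to

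$$M_\infty=\sum_{w\text{ active},\ w_1>w_0}\alpha_O\,ww^\top,\qquad N_\infty=\sum_{w\text{ active},\ w_0>0}\alpha_O\,ww^\top,$$

where $O$ is the orbit of $w$.

Finally, suppose that every support point has coordinate sum $\pm1$. Let $2Y-1$ be that sum, and put $X=(2Y-1)W$. The coordinates of $X$ then sum to one. After a linear change of variables, the model has an intercept and $q-1$ covariates.

**Periods $q\ge4$.** For small $\varepsilon>0$, define $r,s\in\mathbb R^q$ by

$$r_0=-1,\qquad r_1=-1-\varepsilon,\qquad r_j=-2+j\varepsilon\quad(2\le j<q),$$
$$s_0=-\varepsilon,\qquad s_1=-2\varepsilon,\qquad s_2=\varepsilon,\qquad s_j=-\tau+j\varepsilon\quad(3\le j<q).$$

Both orbits have cost zero. The active points are $r$ and $Sr$ in the first, and $s$ in the second. Let $g=-(r+Sr+s)$. As $\varepsilon\to0$,

$$(g_0,g_1,g_2)\to(2,3,4),\qquad g_j\to4+\tau\quad(3\le j\le q-2),\qquad g_{q-1}\to3+\tau.$$

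In this limit $c(g)=2+\tau$ and $c(Sg)=3+\tau$. Every other shift costs at least $3+\tau$, because $c(w)\ge\max(w_0,w_1)$ for positive $w$. So for small $\varepsilon$, each vector close enough to $g$ is the only active point of its orbit.

Choose a basis $g^1,\dots,g^q$ of such vectors with average $g$. The orbits of $r,s,g^1,\dots,g^q$, with weights $1,1,1/q,\dots,1/q$, satisfy (10). Their coordinate sums are nonzero. Rescale each orbit by a positive number to make its sum $\pm1$, and rescale its weight inversely. This preserves (10) and the active points.

Only the multiples of the $g^i$ contribute to $M_\infty$ or $N_\infty$, and each contributes to both. Hence $M_\infty=N_\infty\succ0$. The Jacobian tends to $(1-\gamma)S$, which has spectral radius $1-\gamma<1$.

**Period three.** Here $\tau=1$. Let

$$r=(1,2,-2),\qquad s=-\tfrac1{24}(7,9,8),\qquad g=\tfrac1{20}(1,9,10),\qquad d=Sr-g.$$

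Use the orbits of $r$, $s$, $g+\varepsilon d$ and $g-\varepsilon d$, with weights $2,24,10,10$. All coordinate sums are $\pm1$. The shifts of $r$ have costs $2,2,3$, so $r$ and $Sr$ are active. For small $\varepsilon$, the other active points are $s$ and $g\pm\varepsilon d$.

The vectors $r,g,d$ are linearly independent, and

$$2(r+Sr)+24s+20g=(6,0,-2)-(7,9,8)+(1,9,10)=0.$$

Thus (10) holds. Moreover,

$$M_\infty=2rr^\top+20gg^\top+20\varepsilon^2dd^\top,\qquad N_\infty=M_\infty+2(Sr)(Sr)^\top.$$

The limiting Jacobian $-2SM_\infty^{-1}(Sr)(Sr)^\top$ has rank one. Its trace is $-2r^\top M_\infty^{-1}(g+d)$, which vanishes because $r,g,d$ are orthogonal with respect to $M_\infty^{-1}$. So its spectral radius is zero. ∎

## Appendix B: Proof of Proposition 4 (no escape to infinity)

Let $\mathcal V$ consist of $\{0\}$ and the subspaces $V$ that, with positive probability, equal the span of $\dim V$ independent copies of $W$. A probability law has countably many atoms, so $\mathcal V$ is countable.

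Fix a sample path on which the empirical law $\mathbb P_n$ of the $W_t$ converges weakly to the law of $W$. We also require, for every $V\in\mathcal V$ and every positive integer $i$:

- the strong law for $\|W_t\|$, for $\xi_t^+$, and for $(\|W_t\|+\xi_t^+)\mathbf 1\{\|W_t\|+\xi_t^+>i\}$;
- the strong law for $\mathbf 1\{0<\operatorname{dist}(W_t,V)<1/i\}$;
- the strong law for the indicator that the norms in a batch sum to more than $i$;
- the conclusion of Lemma 3(a) for $z_t\mathbf 1\{W_t\notin V\}$.

Almost every path qualifies. Constants below may depend on the path.

**Three estimates.** Write $L_n^*=L_n(\hat\theta_n)$. For $n\ge m$, evaluating $L_{n+m}$ at $\hat\theta_{n+m}$ and at $\hat\theta_n$ gives

$$\sum_{n<t\le n+m}z_t\,\ell\big((\hat\theta_{n+m}-\hat\theta_n)^\top W_t\big)\le L^*_{n+m}-L_n^*\le m\log2.\tag{11}$$

In particular, $L_n^*\le Cn$. Strong convexity gives

$$\|\hat\theta_{n+m}-\hat\theta_n\|\le\frac1{2\rho}\sum_{n<t\le n+m}\|W_t\|.\tag{12}$$

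Put $v_{nt}=(\hat\theta_n-\lambda_t)^\top W_t$. We record the curvature supplied by the stored points in the measure

$$\nu_n=\frac1n\sum_{t\le n}z_t\,\psi(v_{nt})\,\delta_{W_t}\le\mathbb P_n.$$

Let $w_t=\hat\theta_n^\top W_t$. The score equation gives $\sum_tz_t\sigma(-v_{nt})w_t=\rho\|\hat\theta_n\|^2\ge0$. Accepted points have $\lambda_t^\top W_t<\xi_t$. So (7) and $\psi(v)\le\sigma(-v)$ imply

$$\int|\hat\theta_n^\top w|\,d\nu_n(w)\le\frac2n\sum_{t\le n}z_t\sigma(-v_{nt})w_t^+\le\frac2n\sum_{t\le n}(\xi_t^++1)\le C.\tag{13}$$

**Step 1: a maximal subspace.** The measures $\nu_n$ are tight, and each weak limit point $\nu$ is bounded above by the law of $W$. Let $V(\nu)$ be the span of its support. Then $V(\nu)\in\mathcal V$, as one sees by taking small neighborhoods of a basis of support points.

If $\nu_{n_j}\to\nu$ and $V=V(\nu)$, then

$$\nu_{n_j}(V^c)\to0.\tag{14}$$

Indeed, the mass at distance at least $1/i$ from $V$ vanishes by weak convergence. The remaining mass outside $V$ is asymptotically at most $\mathbb P\{0<\operatorname{dist}(W,V)<1/i\}$, which tends to zero as $i\to\infty$.

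Choose a limit point $\nu=\lim\nu_{n_j}$ for which $V=V(\nu)$ has the largest possible dimension. Let $\Pi$ be the orthogonal projection onto $V$.

**Step 2: the component in $V$ is bounded and moves slowly.** There is $c>0$ such that, for all large $j$ and all unit vectors $e\in V$,

$$\nu_{n_j}\{w\in V:|e^\top w|>c\}\ge c.\tag{15}$$

Otherwise, (14) and compactness would give a unit vector $e\in V$ with $\int\min(1,|e^\top w|)\,d\nu=0$. By (13) and (15), $\Pi\hat\theta_{n_j}$ is bounded.

We next use $\psi(v+s)\ge e^{-|s|}\psi(v)$, the self-concordance property exploited by Bach (2010). Integrating twice gives

$$\ell(v+s)-\ell(v)-\ell'(v)s\ge\psi(v)\varphi(|s|),\qquad\varphi(x)=e^{-x}+x-1.$$

Let $n_j\le n\le(1+\varepsilon)n_j$ and $h=\hat\theta_n-\hat\theta_{n_j}$. Since $\nabla L_{n_j}(\hat\theta_{n_j})=0$ and $L_{n_j}\le L_n$, inequalities (15) and (11) give

$$c\,\varphi(c\|\Pi h\|)\le\frac{L_{n_j}(\hat\theta_n)-L^*_{n_j}}{n_j}\le\frac{L_n^*-L^*_{n_j}}{n_j}\le\varepsilon\log2.$$

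Hence $\|\Pi h\|\le\omega$, where $\omega=\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Take $\varepsilon\le1$ small enough that $\omega\le1$. Then $\|\Pi\hat\theta_n\|\le C_1$ throughout the window, with $C_1$ independent of $\varepsilon$.

Let $n_j'=[(1+\varepsilon)n_j]$. If $V=\mathbb R^p$, then $n_j'$ is anchored and we are done. Assume from now on that $V\ne\mathbb R^p$, and write $n=n_j$ and $n'=n_j'$.

**Step 3: no curvature appears outside $V$.** For $t\le n$ with $W_t\in V$, we have $|v_{n't}-v_{nt}|\le\|W_t\|$. So

$$d\nu_{n'}(w)\ge\tfrac12e^{-\|w\|}\mathbf 1_V(w)\,d\nu_n(w).$$

Pass to a subsequence along which $\nu_{n'}$ converges. The span of the support of its limit contains $V$, and by maximality it equals $V$. Then (14) gives

$$\nu_{n'}(V^c)\to0.\tag{16}$$

**Step 4: a lower bound for $L_{n'}^*-L_n^*$.** For $n<t\le n'$, write $(I-\Pi)\lambda_t$ as a nonnegative multiple of a unit vector $e\perp V$. If $e^\top W_t<0$, then $W_t\notin V$ and $\lambda_t^\top W_t\le C_1\|W_t\|$. The conditional probability of accepting a point outside $V$ is therefore at least

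$$c_1=\min_{\|e\|=1}\mathbb E\big[\sigma(-C_1\|W\|)\min\{1,(e^\top W)^-\}\big]>0.$$

Choose an integer $B_1$ such that the norms in a batch sum to more than $B_1$ with probability less than $c_1/2$. The window then contains at least $(c_1/2+o(1))\varepsilon n$ accepted points outside $V$ whose batches have total norm at most $B_1$. By (12), each contributes at least $\ell(B_1^2/(2\rho))$ to the left side of (11).

Let $N_V$ be the number of points of $V$ accepted in the window. Each contributes at least $\log2-2\omega\|W_t\|$. Summing (11) over the window gives

$$L_{n'}^*-L_n^*\ge N_V\log2+\varepsilon n\,(c_2-2\omega\,\mathbb E\|W\|)+o(n),\tag{17}$$

where $c_2>0$ does not depend on $\varepsilon$.

**Step 5: an upper bound.** Fix $\eta\in(0,1/2)$. We evaluate $L_{n'}$ at

$$\tilde\theta=\Pi\hat\theta_n+\eta(I-\Pi)\hat\theta_{n'}=\eta\hat\theta_{n'}+(1-\eta)b,\qquad\text{where }\|b\|\le3C_1.$$

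Points in $V$ have the same loss at $\tilde\theta$ as at $\hat\theta_n$. Their total is at most

$$L_n^*+N_V\log2+\varepsilon n\,\omega\,\mathbb E\|W\|+o(n).$$

By convexity, the ridge term is at most $\eta\rho\|\hat\theta_{n'}\|^2/2+O(1)$.

It remains to treat accepted points outside $V$. They satisfy $(b-\lambda_t)^\top W_t\ge-U_t$, where $U_t=3C_1\|W_t\|+\xi_t^+$. Given $B_2>0$, call such a point *good* if $v_{n't}>B_2$ and $U_t\le\eta B_2/2$. A good point has loss at most $e^{-\eta B_2/2}$ at $\tilde\theta$. By convexity, any other has loss at most $\eta\ell(v_{n't})+\log2+U_t$.

Consider separately the cases $|v_{n't}|\le B_2$, $v_{n't}<-B_2$ and $U_t>\eta B_2/2$. The number of points that are not good is at most

$$\frac{n'\nu_{n'}(V^c)}{\psi(B_2)}+\frac{L_{n'}^*}{B_2}+\#\{t\le n':U_t>\eta B_2/2\}.$$

By (16), this is a vanishing fraction of $n$ if we let $j\to\infty$ and then $B_2\to\infty$. The empirical laws of the $U_t$ are uniformly integrable, so the sum of $\log2+U_t$ over these points is negligible in the same sense.

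The ridge term and the points outside $V$ thus contribute at most $\eta L_{n'}^*+o(n)$. Since $L^*_{n'}\le Cn'$ and $\eta$ is arbitrary,

$$L_{n'}^*-L_n^*\le N_V\log2+\varepsilon n\,\omega\,\mathbb E\|W\|+o(n).$$

This contradicts (17) if $\varepsilon$ is chosen so that $3\omega\,\mathbb E\|W\|<c_2$. Hence $V=\mathbb R^p$. ∎

## Appendix C: Proof of Theorem 7 (rates and limit laws)

Use the basis $(v_i)$, in which $H=I$, $J=\operatorname{diag}(\kappa_i)$ and $A=\operatorname{diag}(a_i)$. The ridge penalty becomes another quadratic form, but we use only that its gradient at $\hat\theta_n$ is bounded. Put $a=\max_ia_i$. Then $1-a=2/(1+\kappa)$, and $\kappa=3$ corresponds to $a=1/2$.

**The linearized equation.** Write $n=mk$, $e_k=\hat\theta_{mk}-\theta^*$ and $y_k=mk\,e_k$. Define

$$F(e,\tilde e)=4K^{-1}G(\theta^*+e,\theta^*+\tilde e)+e-A\tilde e.$$

By the proof of Proposition 1, $DF$ is bounded and continuous, and both $F$ and $DF$ vanish at the origin. Let $z_t^*=\mathbf 1\{\theta^{*\top}W_t<\xi_t\}$. Multiplying the score equation by $4K^{-1}$ and using (6), we obtain

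$$y_k=A\sum_{j=1}^{k-1}\frac{y_j}j+S_k+D_k+U_k+V_k,\tag{18}$$

where

$$S_k=2K^{-1}\sum_{t\le mk}z_t^*W_t,\qquad D_k=4K^{-1}\sum_{t\le mk}\big\{g_t(\theta^*)-\tfrac12z_t^*W_t\big\},$$

$$U_k=m\sum_{j=0}^{k-1}F(e_k,e_j),\qquad V_k=4K^{-1}\sum_{t\le mk}\{g_t(\hat\theta_{mk})-g_t(\theta^*)\}+O(1).$$

The $O(1)$ term collects the ridge gradient and $mAe_0$.

By (3), the increments of $S$ are i.i.d. and centered, with diagonal covariance $4mK^{-1}$. The process $D$ is a martingale. The conditional variances of its increments are bounded, and they tend to zero by Theorem 6. Hence $\mathbb E\|D_k\|^2=o(k)$.

By the mean value theorem, $\|F(e_k,e_j)\|\le\delta_j(\|e_k\|+\|e_j\|)$ for $k>j$, where $\delta_j\to0$ almost surely. Lemma 3(b) controls $V_k$. So there are random $\varepsilon_k\to0$ such that, almost surely,

$$\|U_k\|+\|V_k\|\le\varepsilon_k\|y_k\|+\sum_{1\le j<k}\varepsilon_j\frac{\|y_j\|}j+O(1).\tag{19}$$

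For a sequence $f$, with $f_0=0$, let $x=\mathcal Lf$ solve $x_k=f_k+A\sum_{1\le j<k}x_j/j$. Then (18) reads $y=\mathcal L(S+D+U+V)$. With $\Phi(k,j)=\prod_{i=j}^{k-1}(I+A/i)$, induction gives

$$(\mathcal Lf)_k=\sum_{j=1}^k\Phi(k,j)(f_j-f_{j-1})=f_k+A\sum_{j=1}^{k-1}\Phi(k,j+1)\frac{f_j}j.\tag{20}$$

The matrix $\Phi(k,j)$ is diagonal, with positive entries $(k/j)^{a_i}\{1+O(1/j)\}$, uniformly in $k\ge j$. Consequently,

$$\|(\mathcal Lf)_k\|\le\|f_k\|+Ck^a\sum_{1\le j<k}j^{-1-a}\|f_j\|.\tag{21}$$

Let $|f|_{b,k}=\max_{1\le j\le k}j^{-b}\|f_j\|$, and take $b>\max(a,0)$. By (21), $|\mathcal Lf|_{b,k}\le C|f|_{b,k}$. By (19), for each $\delta>0$ there is a finite random $C_\delta$ such that, for all $k$,

$$|U+V|_{b,k}\le\delta|y|_{b,k}+C_\delta.\tag{22}$$

Taking $\delta$ small gives

$$|y|_{b,k}\le C\big(|S|_{b,k}+|D|_{b,k}\big)+O(1)\qquad\text{almost surely}.\tag{23}$$

**Part (a).** Choose $b$ with $\max(a,0)<b<1/2$. Doob's inequality on dyadic blocks gives $|S|_{b,k}=O_p(k^{1/2-b})$ and $|D|_{b,k}=o_p(k^{1/2-b})$. By (23) and (22), also $|U+V|_{b,k}=o_p(k^{1/2-b})$. Therefore

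$$y_k=(\mathcal LS)_k+o_p(\sqrt k).$$

By (20), the leading term is a weighted sum of i.i.d. vectors with uncorrelated coordinates, and its largest weight is $o(\sqrt k)$. The variance of its $i$th coordinate is asymptotic to

$$\frac{4m}{1+\kappa_i}\sum_{j\le k}(k/j)^{2a_i}\sim\frac{4n}{(1+\kappa_i)(1-2a_i)}=\frac{4n}{3-\kappa_i}.\tag{24}$$

The Lindeberg theorem proves (a).

**Remainders when $a\ge1/2$.** Now assume that all moments are finite. For $b>a$, the same dyadic argument shows that the right side of (23) is almost surely bounded in $k$. Fix $\beta$ with $(1-a)/2<\beta<1-a$. Then $e_k=O(k^{-\beta})$ almost surely, and $\beta<1/2$. We claim that, almost surely,

$$U_k=O(k^{1-2\beta}),\qquad D_k+V_k=O(k^{1/2-\beta/4}).\tag{25}$$

The first bound holds because $DF$ is now Lipschitz.

For $D$, note that $\mathbb E(|z_t-z_t^*|\mid\mathcal F_{t-1},W_t)\le\|\lambda_t-\theta^*\|\|W_t\|$. It follows that the $k$th increment of $D$ has conditional variance at most $C\|e_{k-1}\|=O(k^{-\beta})$. These variances are summable after division by $k^{1-\beta/2}$. Martingale convergence and Kronecker's lemma give the bound for $D$.

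For $V$, Burkholder's inequality gives $\mathbb E\|\sum_{t\le n}\nabla g_t(\theta)\|^{2r}\le C_rn^r$ for every positive integer $r$, uniformly in $\theta$. Apply this with $r$ large on a $1/n$-net of the unit ball about $\theta^*$, and use the Borel–Cantelli lemma. Between net points, use the Lipschitz constant $\sum_{t\le n}(\|W_t\|^3+\mathbb E\|W\|^3)=O(n)$. The supremum of $\|\sum_{t\le n}\nabla g_t\|$ over the ball is then $O(n^{1/2+\beta/2})$ almost surely. Multiplying by $\|e_k\|$ completes the proof of (25).

Both exponents in (25) are smaller than $a$.

**Part (b).** Here $a=1/2$. By (21) and (25), $y_k=(\mathcal LS)_k+O(\sqrt k)$ almost surely. The left side of (24) is asymptotic to $n\log n$ when $\kappa_i=3$, and is $O(n)$ otherwise. The largest weight is $O(\sqrt k)$, so the Lindeberg theorem applies again.

**Part (c): convergence.** Here $a>1/2$, so $f=S+D+U+V$ is almost surely $O(k^c)$ for some $c<a$. For each $j$, the matrix $k^{-a}\Phi(k,j)$ converges as $k\to\infty$ and is bounded by $Cj^{-a}$. Its limit vanishes in the coordinates with $a_i<a$. Dominated convergence in the last expression of (20) shows that $n^{-a}y_k=n^{1-a}e_k$ converges almost surely to a vector $\zeta$ in the stated subspace.

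**Part (c): the limit is nonzero.** Fix $k_0$. Construct a second run, marked by primes, that shares the variables $(W_t,\xi_t)$ of the first $k_0$ batches and uses independent ones afterward. The two runs are conditionally i.i.d. given $\mathcal F_{mk_0}$. Hence

$$\mathbb P(\zeta=\zeta')\ge\mathbb E\big[\mathbb P(\zeta=0\mid\mathcal F_{mk_0})^2\big]\ge\mathbb P(\zeta=0)^2.\tag{26}$$

We show that the left side tends to zero as $k_0\to\infty$.

Let $\Delta=y-y'$ and $|f|_a=\sup_kk^{-a}\|f_k\|$. We have just seen that $|\Delta|_a<\infty$ almost surely. Write

$$\Delta=\mathcal L(S-S')+\mathcal Lr,\qquad r=(D+U+V)-(D'+U'+V').$$

Both $r_k$ and $S_k-S_k'$ vanish for $k\le k_0$. Since $DF$ is Lipschitz and vanishes at the origin, for $j<k$ we have

$$\|F(e_k,e_j)-F(e_k',e_j')\|\le\Gamma\,(j+1)^{-\beta}\big(\|e_k-e_k'\|+\|e_j-e_j'\|\big).$$

Here $\Gamma$ is a multiple of the sum, over both runs, of the random constants in $e_k=O(k^{-\beta})$ and in (25). The law of each run does not depend on $k_0$, so $\Gamma=O_p(1)$ as $k_0\to\infty$.

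Summing over $j$, and using $\beta<a$ and (25), gives

$$\|r_k\|\le C\Gamma\big(k^{a-\beta}|\Delta|_a+k^{1/2-\beta/4}\big),\qquad k>k_0.$$

By (21),

$$|\mathcal Lr|_a\le C\Gamma\big(k_0^{-\beta}|\Delta|_a+k_0^{1/2-a-\beta/4}\big).$$

Doob's inequality and (21) also give $|\mathcal L(S-S')|_a=O_p(k_0^{1/2-a})$. With probability tending to one, $C\Gamma k_0^{-\beta}\le1/2$. It follows that $|\Delta|_a=O_p(k_0^{1/2-a})$, and then that $|\mathcal Lr|_a=o_p(k_0^{1/2-a})$.

Take a coordinate $i$ with $a_i=a$, and let $\chi_j$ be the $j$th increment of $S-S'$ in that coordinate. For $j>k_0$ these variables are i.i.d. and centered, with positive variance. Since $\Phi_{ii}(k,j)=\Phi_{ii}(k,1)/\Phi_{ii}(j,1)$, we may let $k\to\infty$ in the first expression of (20). This gives

$$m^ak_0^{a-1/2}(\zeta_i-\zeta_i')=k_0^{a-1/2}\sum_{j>k_0}j^{-a}\{1+O(1/j)\}\chi_j+o_p(1),$$

where the coefficients are deterministic. By the Lindeberg theorem, the right side converges in law to a nondegenerate normal variable. Thus $\mathbb P(\zeta=\zeta')\to0$, and (26) gives $\mathbb P(\zeta=0)=0$. ∎

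## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384–414.

Bradley, J. K. and Schapire, R. E. (2007). FilterBoost: Regression and classification on large datasets. *Advances in Neural Information Processing Systems* **20**.

Dey, A. and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Ann. Statist.* **42** 1693–1724.

Freedman, D. A. (1965). Bernard Friedman's urn. *Ann. Math. Statist.* **36** 956–970.

Goodfellow, I. J. (2014). On distinguishability criteria for estimating generative models. arXiv:1412.6515.

Han, L., Tan, K. M., Yang, T. and Zhang, T. (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *Ann. Statist.* **48** 1770–1788.

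Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.* **110** 177–245.

Khorsandi, P., Gupta, R., Mofakhami, M., Lacoste-Julien, S. and Gidel, G. (2025). Tight lower bounds and improved convergence in performative prediction. *Advances in Neural Information Processing Systems*. arXiv:2412.03671.

Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Trans. Automat. Control* **22** 551–575.

Mussmann, S. and Liang, P. (2018). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *Advances in Neural Information Processing Systems* **31**. arXiv:1812.01815.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *Proceedings of the 37th International Conference on Machine Learning*.

Shen, X., Chen, K. and Yu, W. (2021). Surprise sampling: Improving and extending the local case-control sampling. *Electron. J. Stat.* **15**. arXiv:2007.02633.

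Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *J. Mach. Learn. Res.* **20**(132) 1–59.

Wang, L. and Xi, N. M. (2026). Optimal subsampling beyond first order: Pooling with a self-sizing pilot. arXiv:2612.11341.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50** 1–25.

Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658.
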